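# ON THE GLOBAL CONVERGENCE OF THE MODIFIED LIU-STOREY METHOD WITHOUT RESTARTS

Claude

*Autonomous unpublished manuscript*

*We study the modified Liu-Storey (MLS) method of Li, Chen and Qu, with no restart and no truncation. With their Armijo-type line search, every accumulation point is stationary for any continuously differentiable objective, and the gradients tend to zero if the level set is bounded. For objectives that are bounded below and have Lipschitz gradients, the worst-case number of iterations has exact order $\varepsilon^{-4}$, and a rescaled test lowers it to $\varepsilon^{-2}$. With the standard Armijo line search, for every choice of parameters, the method fails from some starting point on a coercive polynomial in three variables. After an arbitrarily small random perturbation of the initial trial steps, however, the gradients tend to zero almost surely for every real-analytic objective with a bounded level set.*

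**Keywords:** LS conjugate gradient method; Armijo line search; Global convergence; Iteration complexity.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. To minimize $f$, a nonlinear conjugate gradient method sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1}$$

where $g_k=g(x_k)$. The classical choices of $\beta_k$ are surveyed in [4]. Li, Chen and Qu [1] added a correction of Hager-Zhang type [3] to the LS parameter [2]:

$$\beta_k=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}-t\,\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2},\qquad y_{k-1}=g_k-g_{k-1},\quad t>\frac14 . \tag{2}$$

They assumed that $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded and that $g$ is Lipschitz near $\Omega$. Their main result [1, Theorem 3.2] gives $\liminf\|g_k\|=0$ when backtracking enforces the decrease $\delta_1\alpha_k^2\|d_k\|^4$. For the standard Armijo and Wolfe line searches they added a cautious restart rule, and left the unrestarted method unresolved.

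Stronger conclusions are known when a safeguard controls the direction. Grippo and Lucidi [5] proved $g_k\to0$ for the PRP method with Lipschitz gradients, using a line search that tests the next direction. Li, Ni and Zhang [6] removed the Lipschitz condition by truncating $\beta_k$ so that $\|d_k\|/\|g_k\|$ is bounded. The $O(\varepsilon^{-2})$ bounds in [7-9] rely on restart tests. Formula (2) has no such safeguard.

On the negative side, (2) reduces to the PRP formula under exact line search, so the examples of Powell [10] apply to it. Diao [11] recently gave examples for all Wolfe constants, with unbounded level sets. In these constructions the step is a local minimizer along the ray, rather than the output of backtracking. For the BFGS method, Dai [12] found a polynomial example that is unbounded below.

The purpose of this paper is to prove the following for the unchanged directions (1)-(2).

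* With the line search of [1], continuous differentiability alone makes every accumulation point stationary. If $\Omega$ is bounded, then $\lim\|g_k\|=0$ (Theorem 3.3). Thus the main theorem of [1] holds without its Lipschitz condition, and with $\lim$ in place of $\liminf$.
* For Lipschitz gradients and $f$ bounded below, that algorithm needs $\Theta(\varepsilon^{-4})$ iterations in the worst case. Rescaling the test gives $\Theta(\varepsilon^{-2})$, the order obtained with restarts in [7-9] (Theorem 3.4).
* With the standard Armijo test and random initial trial steps, $g_k\to0$ almost surely if $f$ is real analytic and $\Omega$ is bounded. The expected number of iterations is then polynomial in $1/\varepsilon$ (Theorem 4.4).
* Without the randomization, even $\liminf\|g_k\|=0$ can fail for a coercive polynomial (Theorem 5.1).

In section 2, we state the algorithm and the basic estimates. Section 3 treats the Armijo-type line search and section 4 the randomized Armijo line search. Section 5 contains the counterexample. We report no numerical experiments.

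## 2. The algorithms

Write $f_k=f(x_k)$, $\Delta_k=f_k-f_{k+1}$, $s_k=x_{k+1}-x_k$, and

$$D_k=-g_k^Td_k,\qquad e_k=\frac{d_k}{\|d_k\|},\qquad r_k=\frac{\|g_k\|\|d_k\|}{D_k},\qquad a_k=r_k\frac{\|y_k\|}{\|g_k\|}.$$

For a descent direction, $r_k\ge1$ is the reciprocal of the cosine of the angle between $d_k$ and $-g_k$. Put

$$c=1-\frac1{4t},\qquad K=\sup_{w\ge0}\frac{(1+w)(1+tw)}{1-w+tw^2}<\infty .$$

Inequality (3) below is [1, Theorem 2.1]. Inequality (5) plays the role of Property (\*) of Gilbert and Nocedal [13], but it needs no curvature condition.

**Theorem 2.1.** *For arbitrary steplengths, as long as the gradients are nonzero, the directions (1)-(2) satisfy*

$$D_k\ge c\|g_k\|^2, \tag{3}$$

$$\|d_{k+1}\|\le(1+a_k+ta_k^2)\|g_{k+1}\|, \tag{4}$$

$$r_{k+1}\le1+Ka_k, \tag{5}$$

$$r_{k+1}\le1+K\|g_{k+1}\|/|g_{k+1}^Te_k|\qquad\text{if } g_{k+1}^Te_k\ne0 . \tag{6}$$

**Proof.** We have $D_0=\|g_0\|^2$. Suppose $D_k>0$. Let $g=g_{k+1}$, $y=y_k$, $u=d_k/D_k$ and $w=\|y\||g^Tu|/\|g\|$. Then $w\le\|y\|\|u\|=a_k$, and $d_{k+1}=-g+bu$ with $b=g^Ty-t\|y\|^2g^Tu$. Hence

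$$D_{k+1}=\|g\|^2-(g^Ty)(g^Tu)+t\|y\|^2(g^Tu)^2\ge(1-w+tw^2)\|g\|^2\ge c\|g\|^2 .$$

Also $\|bu\|\le(1+tw)a_k\|g\|$, which gives (4). The component of $d_{k+1}$ along $g$ has length $D_{k+1}/\|g\|$, and the orthogonal component has length at most $\|bu\|$. Therefore

$$r_{k+1}\le1+\frac{1+tw}{1-w+tw^2}\,a_k .$$

This gives (5). It also gives (6), because $a_k=w\|g\|/|g^Te_k|$. ∎

**Algorithm 2.1.** (MLS method with an Armijo-type line search.)

Step 0. Choose $x_0$, $t>1/4$, $\delta_1>0$, $\rho\in(0,1)$ and $\tau\in[0,1]$. Set $k=0$.

Step 1. If $g_k=0$, stop. Otherwise compute $d_k$ by (1)-(2).

Step 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)-f_k\le-\delta_1\alpha^2\|d_k\|^4/\|g_k\|^{2\tau}. \tag{7}$$

Step 3. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

By (3), the algorithm is well defined. The case $\tau=0$ is Algorithm 2.1 of [1] with zero stopping tolerance. For each algorithm in this paper, $T_\varepsilon$ denotes the first $k$ with $\|g_k\|<\varepsilon$, and $\Delta=f_0-\inf f$.

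## 3. The global convergence of Algorithm 2.1

Fix $\eta\in(0,c/4]$ with $4K\eta\le1$ and $4\eta+16t\eta^2\le1$. By (4),

$$a_k\le4\eta\quad\Longrightarrow\quad\|d_{k+1}\|\le2\|g_{k+1}\|. \tag{8}$$

For $\varepsilon\in(0,1]$ and $h>0$, put

$$\theta=\varepsilon^{2-2\tau}\min\{\varepsilon,h\}^2,\qquad C_0=\frac1{c\sqrt{\delta_1}},\qquad \kappa=\delta_1c^4\min\Big\{\frac\rho2,\frac{\rho c}{32\delta_1}\Big\}^2 .$$

We write $B(x,h)$ for the closed ball of radius $h$ about $x$.

**Lemma 3.1.** *Let $\|g_k\|\ge\varepsilon$. Then*

$$r_k\|s_k\|\le C_0h\sqrt{\Delta_k/\theta}. \tag{9}$$

*If moreover $\|d_k\|\le2\|g_k\|$ and $\|g(x)-g_k\|\le\eta\varepsilon$ on $B(x_k,h)$, then $\Delta_k\ge\kappa\theta$.*

**Proof.** By (3), $\|d_k\|\ge cr_k\|g_k\|$. So (7) gives $\Delta_k\ge\delta_1c^2r_k^2\|s_k\|^2\varepsilon^{2-2\tau}$, and (9) follows.

Under the additional hypotheses, for $\alpha\le h/(2\|g_k\|)$ the mean value theorem gives

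$$f(x_k+\alpha d_k)-f_k\le-\alpha D_k+\alpha\eta\varepsilon\|d_k\|\le-\tfrac12\alpha c\|g_k\|^2 .$$

Such an $\alpha$ satisfies (7) if also $\alpha\le c/(32\delta_1\|g_k\|^{2-2\tau})$. Consequently

$$\alpha_k\ge\min\Big\{1,\ \frac{\rho h}{2\|g_k\|},\ \frac{\rho c}{32\delta_1\|g_k\|^{2-2\tau}}\Big\}.$$

It follows that

$$\Delta_k\ge\delta_1c^4\alpha_k^2\|g_k\|^{4-2\tau}\ge\kappa\min\{\varepsilon^{4-2\tau},h^2\varepsilon^{2-2\tau},\varepsilon^{2\tau}\}\ge\kappa\theta .\qquad∎$$

The next lemma shows that a visit to a nonstationary region forces a fixed total decrease, however large $r_k$ is on arrival.

**Lemma 3.2.** *Suppose that $\|g(x)\|\ge\varepsilon$ and $\|g(x)-g(x')\|\le\eta\varepsilon$ for all $x,x'\in B(x_k,2h)$. Then $\sum_{j\ge k}\Delta_j\ge\kappa'\theta$, where $\kappa'=\min\{\kappa,(4C_0)^{-2}\}$.*

**Proof.** Suppose not. By (9), $\|s_j\|\le h/(4r_j)$ whenever $j\ge k$ and $x_j\in B(x_k,h)$. Let $J\le\infty$ be the first index $j\ge k$ with $r_j\le2$.

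Suppose that $j\le J$ and $x_k,\dots,x_j\in B(x_k,h)$. For $k\le i<j$ we have $a_i\le\eta r_i$, so (5) gives

$$r_{i+1}\le1+r_i/4\le3r_i/4 .$$

Hence $r_i\ge(4/3)^{j-i}$, and

$$\sum_{i=k}^j\|s_i\|\le\frac h4\sum_{l\ge0}(3/4)^l=h .$$

Thus $x_{j+1}\in B(x_k,h)$, and by induction this holds for all finite $j$ with $k\le j\le J$. Since $r_k\ge(4/3)^{j-k}$ for these $j$, the index $J$ is finite.

Now $a_J\le2\eta$, so $\|d_{J+1}\|\le2\|g_{J+1}\|$ by (8). Since $B(x_{J+1},h)\subset B(x_k,2h)$, Lemma 3.1 gives $\Delta_{J+1}\ge\kappa\theta$, a contradiction. ∎

Let $\Omega_h=\{x:\operatorname{dist}(x,\Omega)\le h\}$.

**Theorem 3.3.** *Let $f$ be continuously differentiable, and suppose that Algorithm 2.1 does not stop.*

*(i) Every accumulation point of $\{x_k\}$ is stationary.*

*(ii) If $f$ is bounded below and $g$ is uniformly continuous on $\Omega_{h_0}$ for some $h_0>0$, then $\lim_{k\to\infty}\|g_k\|=0$. This holds in particular whenever $\Omega$ is bounded.*

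**Proof.** (i) Let $\bar x$ be an accumulation point. Then $f_k\downarrow f(\bar x)$, so $\sum_{j\ge k}\Delta_j\to0$. If $g(\bar x)\ne0$, continuity provides $\varepsilon$ and $h$ such that the hypotheses of Lemma 3.2 hold whenever $x_k\in B(\bar x,h)$. This happens for infinitely many $k$, a contradiction.

(ii) Again $\sum_{j\ge k}\Delta_j\to0$. Given $\varepsilon\in(0,1]$, uniform continuity provides one $h$ such that Lemma 3.2 applies at every $k$ with $\|g_k\|\ge2\varepsilon$. Hence there are only finitely many such $k$. ∎

To count iterations we use the following assumption. The hypotheses of [1] imply it with $\nu=1$.

**Assumption 3.1.** The function $f$ is bounded below, and for some $L,h_0>0$ and $\nu\in(0,1]$ we have $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ on $\Omega_{h_0}$.

**Theorem 3.4.** *Let Assumption 3.1 hold, let $\varepsilon\in(0,1]$, and take $h=\min\{h_0,(\eta\varepsilon/L)^{1/\nu}\}$. Then*

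$$T_\varepsilon\le1+\max\{4C_0^2,2/\kappa\}\frac{\Delta}{\theta}=O\big(\varepsilon^{-(2-2\tau+2/\nu)}\big). \tag{10}$$

*Suppose that $\nu=1$ or that $1/\rho$ is an integer. Then this order is attained as $\varepsilon\to0$ by coercive functions of one variable, depending on $\varepsilon$, for which $L$ and $\Delta$ stay bounded.*

**Proof.** Let $N<T_\varepsilon$ be a positive integer with $N\ge4C_0^2\Delta/\theta$. It suffices to show that $N\le2\Delta/(\kappa\theta)$. Put $p_k=C_0\sqrt{\Delta_k/\theta}$. Since $\|y_k\|\le L\|s_k\|^\nu\le\eta\varepsilon(1+\|s_k\|/h)$, we get from (9) and (5) that

$$a_k\le\eta(r_k+p_k),\qquad r_{k+1}\le1+\tfrac14(r_k+p_k),\qquad k<N .$$

By the Cauchy-Schwarz inequality, $\sum_{k<N}p_k\le C_0\sqrt{N\Delta/\theta}\le N/2$. As $r_0=1$, the sum $S=\sum_{k<N}(r_k+p_k)$ satisfies $S\le N+S/4+N/2$, that is, $S\le2N$.

Therefore $r_k+p_k\le4$ for at least $N/2$ indices $k<N$. For each of them, (8) and Lemma 3.1 give $\Delta_{k+1}\ge\kappa\theta$. This proves (10).

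For the lower bound we use a one-dimensional construction in the spirit of [14]. Now take $h=\rho^j\varepsilon$, with the integer $j\ge0$ chosen so that $\rho\varepsilon^{1/\nu}<h\le\varepsilon^{1/\nu}$. If $\nu=1$, then $j=0$. Let

$$\theta=\varepsilon^{2-2\tau}h^2,\qquad \mu=\delta_1\theta/h\le\delta_1\varepsilon,\qquad N=\lfloor1/(\delta_1\theta)\rfloor,\qquad X=Nh+\varepsilon .$$

Then $X$ is a multiple of $h$. Define $f$ by $f(0)=0$ and

$$f'(x)=\begin{cases}-\varepsilon-|x|^\nu,&x<0,\\ -\mu-(\varepsilon-\mu)\cos(2\pi x/h),&0\le x\le X,\\ -\varepsilon+(x-X)^\nu,&x>X.\end{cases}$$

This function is coercive, $f(0)-\inf f\le1+o(1)$, and $f'$ has Hölder constant at most $2+2\pi(1+\delta_1)/\rho$.

Start at $x_0=0$, and suppose that $x_i=ih$ for $i\le k$, where $k\le N$. All gradients so far equal $-\varepsilon$, so $d_k=\varepsilon$. The first trial displacements are $lh$, for the integers $l=\rho^{-j},\dots,\rho^{-1},1$. They decrease $f$ by $l\delta_1\theta$, while (7) demands $l^2\delta_1\theta$. So $x_{k+1}=(k+1)h$, and by induction $T_\varepsilon>N$. ∎

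For $\nu=1$ the order is $\varepsilon^{-4}$ when $\tau=0$, and $\varepsilon^{-2}$ when $\tau=1$. These bounds count iterations, and hence gradient evaluations. They do not count trial function values.

## 4. The global convergence of the MLS method with a randomized Armijo line search

We turn to the standard Armijo condition

$$f(x_k+\alpha d_k)-f_k\le\delta\alpha g_k^Td_k,\qquad\delta\in(0,1). \tag{11}$$

We use no cautious rule, and only perturb the initial trial step. Random steplengths have been used before to speed up steepest descent [15, 16]. Here they make long steps with almost no decrease unlikely.

**Algorithm 4.1.** (MLS method with a randomized Armijo line search.)

Step 0. Choose $x_0$, $t>1/4$ and $\delta,\rho,\omega\in(0,1)$. Set $k=0$.

Step 1. If $g_k=0$, stop. Otherwise compute $d_k$ by (1)-(2).

Step 2. Draw $\xi_k$ uniformly from $[1-\omega,1]$, independently of the past. Let $\alpha_k$ be the largest $\alpha\in\{\xi_k,\xi_k\rho,\xi_k\rho^2,\dots\}$ satisfying (11).

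Step 3. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The width $\omega$ may be arbitrarily small. Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$, and set $s_k=0$ after termination. We write $|S|$ for one-dimensional Lebesgue measure.

**Lemma 4.1.** *Let $h>0$, and let $S\subset(h,\infty)$ be a Borel set determined by $\mathcal F_k$. Then*

$$P(\|s_k\|\in S\mid\mathcal F_k)\le C_1|S|/h,\qquad C_1=\frac1{\omega(1-\rho)} .$$

**Proof.** The $j$-th trial length has density at most $1/(\omega\rho^j\|d_k\|)$. It can lie in $S$ only if $\rho^j\|d_k\|>h$. Summing the geometric series over these $j$ gives the bound. ∎

**Assumption 4.1.** The set $\Omega$ is bounded, and each set $\{x\in\Omega: f(x)=v\}$ meets each line in a set of measure zero.

Let $\Gamma=\max_\Omega\|g\|$. As in [13], the next proof separates long steps from short ones.

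**Theorem 4.2.** *Let $f$ be continuously differentiable and satisfy Assumption 4.1. Then Algorithm 4.1 has $E\,T_\varepsilon<\infty$ for every $\varepsilon>0$. Hence, almost surely, it stops or $\liminf\|g_k\|=0$.*

**Proof.** Define

$$\mu(\theta)=\sup_{x\in\Omega,\ \|e\|=1}\big|\{\lambda: x+\lambda e\in\Omega,\ |f(x+\lambda e)-f(x)|\le\theta\}\big| .$$

We claim that $\mu(\theta)\to0$ as $\theta\to0$. Otherwise there are $x^i\to x$, $e^i\to e$ and $\theta_i\to0$ whose sets have measure at least some $\mu_0>0$. These sets lie in one bounded interval, so their upper limit has measure at least $\mu_0$. On it $f(x+\lambda e)=f(x)$, contrary to Assumption 4.1.

Let $\eta'=\min\{1/(4K),(1-\delta)/2\}$. Choose $h>0$ such that $\|g(x')-g(x)\|\le\eta'\varepsilon$ for $x\in\Omega$ and $x'\in B(x,h)$. If $\|g_k\|\ge\varepsilon$, $r_k\le2$ and $\alpha\|d_k\|\le h$, then

$$f(x_k+\alpha d_k)-f_k\le-\alpha D_k(1-\eta'r_k)\le-\delta\alpha D_k .$$

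At such an iteration, either $\alpha_k=\xi_k$ or $\|s_k\|>\rho h$. Thus

$$\|g_k\|\ge\varepsilon,\ r_k\le2\quad\Longrightarrow\quad\Delta_k\ge\theta_1:=\delta\min\{(1-\omega)c\varepsilon^2,\rho h\varepsilon/2\}. \tag{12}$$

Fix an integer $N$ and let $T=\min\{N,T_\varepsilon\}$. Put $r_T=1$ if $g_T=0$. Call an iteration $k<T$ *contracting* if $r_k>2$ and $\|s_k\|\le h$. By (5), a contracting iteration has $r_{k+1}\le3r_k/4$, and every iteration $k<T$ has $r_{k+1}\le(1+2K\Gamma/\varepsilon)r_k$. Since $r_0=1\le r_T$, the number $T'$ of noncontracting iterations satisfies

$$T\le AT',\qquad A=1+\frac{\log(1+2K\Gamma/\varepsilon)}{\log(4/3)} .$$

Let $\theta>0$. A noncontracting iteration has $\Delta_k\ge\theta_1$, or $\Delta_k>\theta$, or both $\|s_k\|>h$ and $\Delta_k\le\theta$. Since $\{k<T\}\in\mathcal F_k$, Lemma 4.1 gives

$$E\,T\le A\Big(\frac\Delta{\theta_1}+\frac\Delta\theta+\frac{C_1\mu(\theta)}h\,E\,T\Big).$$

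Choose $\theta$ with $AC_1\mu(\theta)\le h/2$ and let $N\to\infty$. We obtain

$$E\,T_\varepsilon\le2A\Delta(\theta_1^{-1}+\theta^{-1}). \tag{13}$$

The last assertion follows by taking $\varepsilon=1,\frac12,\frac13,\dots$ ∎

For analytic functions with $\Omega$ bounded, Assumption 4.1 holds in a quantitative form. We use the sublevel set estimate (see [17]): if $j\ge1$ and a smooth function $\psi$ has $|\psi^{(j)}|\ge\gamma>0$ on an interval, then the part of that interval where $|\psi|\le\theta$ has measure at most $C(j)(\theta/\gamma)^{1/j}$.

**Lemma 4.3.** *Let $f$ be real analytic on $R^n$ and let $\Omega$ be bounded. There are an integer $m\ge2$ and a constant $C$ with the following property. For all $x\in R^n$, unit vectors $e$, $v\in R$ and $\theta\in(0,1]$, both sets*

$$\{\lambda: x+\lambda e\in\Omega,\ |f(x+\lambda e)-v|\le\theta\},\qquad\{\lambda: x+\lambda e\in\Omega,\ |e^Tg(x+\lambda e)|\le\theta\}$$

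*have measure at most $C\theta^{1/m}$. If $f$ is a polynomial, one can take $m=\deg f$.*

**Proof.** For $x\in\Omega$, the function $\psi(\lambda)=f(x+\lambda e)$ is not affine, since $\Omega$ contains no half-line. So $\psi^{(j)}(0)\ne0$ for some $j\ge2$, and $j\le\deg f$ in the polynomial case. By compactness there are $m$ and $\gamma,\ell>0$ such that, for each $x\in\Omega$ and each $e$, some $j\in\{2,\dots,m\}$ has $|\psi^{(j)}|\ge\gamma$ on $[-\ell,\ell]$.

The intersection of a line with $\Omega$ is covered by at most $1+\operatorname{diam}\Omega/\ell$ such segments. On each of them, apply the sublevel set estimate to $\psi-v$ and to $\psi'$. ∎

We need two more standard results.

* The Łojasiewicz inequality [18]: near a stationary point $\bar x$ of an analytic function, $|f(x)-f(\bar x)|^\vartheta\le C\|g(x)\|$ for some $\vartheta\in(0,1)$ and $C>0$.
* Lévy's Borel-Cantelli lemma [19]: if $A_i\in\mathcal G_{i+1}$ for a filtration $\{\mathcal G_i\}$, then infinitely many $A_i$ occur almost surely on the event $\sum_iP(A_i\mid\mathcal G_i)=\infty$.

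**Theorem 4.4.** *Let $f$ be real analytic on $R^n$ and let $\Omega$ be bounded. Then, almost surely, Algorithm 4.1 stops at a stationary point or*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

*Moreover, $E\,T_\varepsilon=O(\varepsilon^{-m}\log^{m+1}(1/\varepsilon))$ as $\varepsilon\to0$, with $m$ as in Lemma 4.3.*

**Proof.** Let $L$ be a Lipschitz constant of $g$ on a ball containing $\Omega_1$. In (13) we can take $h\asymp\varepsilon$, $\theta_1\asymp\varepsilon^2$, $A=O(\log(1/\varepsilon))$ and, by Lemma 4.3, $\theta\asymp(\varepsilon/A)^m$. This gives the bound on $E\,T_\varepsilon$.

We prove the limit in three steps. All statements hold almost surely on the event that the algorithm does not stop.

*(a) The decrease is eventually small.* By Markov's inequality and the Borel-Cantelli lemma, $T_{2^{-i}}\le2^{(m+1)i}$ for large $i$.

By the Łojasiewicz inequality, each stationary point $\bar x$ has a neighborhood on which $|f(x)-f(\bar x)|\le\|g(x)\|$. By compactness, there is a finite set $V\subset R$ such that $\operatorname{dist}(f(x),V)\le\|g(x)\|$ whenever $x\in\Omega$ and $\|g(x)\|$ is small enough.

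Apply this at the indices $k=T_{2^{-i}}$, which tend to infinity. We find that $f_*=\lim f_k$ lies in $V$, and that $f_k-f_*\le2^{-i}$ at these indices for large $i$. By monotonicity,

$$\Delta_k\le f_k-f_*\le2k^{-1/(m+1)}\le k^{-1/(m+2)}\qquad\text{for large }k. \tag{14}$$

*(b) The ratio $r_k$ is polynomially bounded away from stationary points.* By Lemmas 4.1 and 4.3,

$$P\big(\|s_k\|>k^{-2},\ |g_{k+1}^Te_k|\le k^{-4m}\big)=O(k^{-2}).$$

By the Borel-Cantelli lemma and (6), there is $k_1$ such that every $i\ge k_1$ has $\|s_i\|\le i^{-2}$ or $r_{i+1}\le1+K\Gamma i^{4m}$. Fix $\gamma>0$, and enlarge $k_1$ so that $L\sum_{i\ge k_1}i^{-2}\le\gamma/(8K)$.

Let $k>k_1$ and $\|g_k\|\ge\gamma$. Let $j$ be the last index in $[k_1,k)$ with $\|s_j\|>j^{-2}$, or $j=k_1-1$ if there is none. For $j<i<k$ we have $\|g_i\|\ge\gamma/2$ and $\|y_i\|\le\gamma/(8K)$, so $r_{i+1}\le1+r_i/4$ by (5). Hence

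$$r_k\le\max\{2,r_{j+1}\}\le\max\{2,\ r_{k_1},\ 1+K\Gamma k^{4m}\}.$$

Therefore

$$r_k\le k^{4m+1}\qquad\text{for all large }k\text{ with }\|g_k\|\ge\gamma . \tag{15}$$

*(c) Conclusion.* Let $p=1/(2m(m+2))$, and fix an integer $J>(4m+1)/p$. Call iteration $i$ *exceptional* if $\|s_i\|>i^{-p}$ and $\Delta_i\le i^{-1/(m+2)}$. By Lemmas 4.1 and 4.3, this has probability $O(i^{-p})$ given $\mathcal F_i$, with a deterministic constant.

Let $A_k\in\mathcal F_{k+J}$ be the event that $\|g_k\|\ge\gamma$ and none of the iterations $k,\dots,k+J-1$ is exceptional. For large $k$, we have $P(A_k\mid\mathcal F_k)\ge1/2$ on $\{\|g_k\|\ge\gamma\}$. Apply Lévy's lemma to each residue class modulo $J$. It shows that if $\|g_k\|\ge\gamma$ infinitely often, then infinitely many $A_k$ occur.

Suppose that $A_k$ occurs and $k$ is large. By (14), $\|s_i\|\le k^{-p}$ for $k\le i<k+J$. So $\|g_i\|\ge\gamma/2$ for $k\le i\le k+J$, and (5) gives

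$$r_{i+1}\le1+(2KL/\gamma)k^{-p}r_i,\qquad k\le i<k+J .$$

By (15) and the choice of $J$, we get $r_{k+J}\le2$. Now (12), with $\varepsilon=\gamma/2$, bounds $\Delta_{k+J}$ below by a positive constant independent of $k$. This contradicts (14). Taking $\gamma=1,\frac12,\frac13,\dots$ finishes the proof. ∎

We do not know whether the condition on lines in Assumption 4.1 can be removed, or whether the exponent $m$ is sharp.

## 5. A counterexample for the Armijo line search and the Wolfe line search

The next theorem shows that Theorem 4.4 is false for $\omega=0$. It also shows that Theorems 4.2 and 4.3 of [1] are false without the cautious rule. The idea of an orbit that cycles near a line while the directions grow geometrically is due to Powell [10].

**Theorem 5.1.** *Let $t>1/4$ and $\delta,\rho,\sigma\in(0,1)$. There are a polynomial $f$ on $R^3$, with $f(x)\to\infty$ as $\|x\|\to\infty$, and a starting point with the following property. The method (1)-(2), in which $\alpha_k$ is the largest element of $\{1,\rho,\rho^2,\dots\}$ satisfying (11), has $\inf_k\|g_k\|>0$. In addition, every step satisfies the strong Wolfe condition $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.*

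**Proof.** Write $x=(X,z)\in R\times R^2$. We construct an approximate orbit and correct it to an exact one. We then attach a steepest descent step in front of it and pass to a polynomial.

*Step 1. The approximate orbit.* For large $M$, define a sequence of period 4 in $R^2$ by

$$G_0=(2,1),\quad G_1=(5,0),\quad G_2=(4,0),\quad G_3=(3,-M).$$

Put $Y_k=G_k-G_{k-1}$, $b_k=G_k^TY_k/\|G_{k-1}\|^2$, $P_0=1$ and $P_k=b_1\cdots b_k$. Then

$$(b_1,b_2,b_3,b_4)=\Big(3,-\frac4{25},\frac{M^2-3}{16},\frac{M-1}{M^2+9}\Big),$$

$$P_{k+4}=-\Lambda P_k,\qquad\Lambda=\frac{3(M-1)(M^2-3)}{100(M^2+9)} .$$

The vectors $\bar B_k=P_k\sum_{j>k}G_j/P_j$ have period 4 and satisfy $\bar B_k=-G_k+b_k\bar B_{k-1}$. Let

$$v=-\bar B_0=-\frac\Lambda{\Lambda+1}\sum_{j=1}^4\frac{G_j}{P_j}.$$

As $M\to\infty$, the first component of the last sum tends to $5/3-25/3=-20/3$. The second equals $-100(M+9)/(3(M-1)(M^2-3))=O(M^{-2})$. Therefore

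$$(G_0^Tv,G_1^Tv,G_2^Tv,G_3^Tv)\to\tfrac{20}3\,(2,5,4,3).$$

Let $m_k=b_kG_k^TY_k/(t\|Y_k\|^2)$. The product $m_1m_2m_3m_4$ is a rational function of $M$ that vanishes at $M=1$, so it equals 1 for only finitely many $M$. Since $\Lambda$ is continuous in $M$ and tends to infinity, we can fix $M$ such that $\Lambda>1$ is an integer power of $1/\rho$ and

$$m_1m_2m_3m_4\ne1,\qquad G_1^Tv>G_2^Tv>G_3^Tv>G_0^Tv,\qquad\frac{\Lambda G_0^Tv-G_1^Tv}{\Lambda-1}>5 . \tag{16}$$

Let $\alpha_0=1$ and $\alpha_{k+4}=\alpha_k/\Lambda$, where $\alpha_1,\alpha_2,\alpha_3$ are powers of $\rho$. Put

$$h_k=\alpha_kP_k,\qquad\bar X_k=\sum_{j<k}h_j,\qquad\bar z_k=-\sum_{j\ge k}\alpha_j\bar B_j,\qquad\phi_k=G_k^T\bar z_k .$$

Since $h_{k+4}=-h_k$, the sequence $\bar X_k$ has period 8. We choose $\alpha_1,\alpha_2,\alpha_3$ so that $|h_1/h_2|$, $|h_2/h_3|$ and $|h_3/h_0|$ are small, and claim two properties.

**(A)** $\phi_k-\phi_{k+1}>\alpha_k\|G_k\|^2$ for all $k$.

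**(B)** The numbers $\bar X_0,\dots,\bar X_7$ are distinct, and none of them equals $\bar X_k+\rho^{-l}h_k$ for any $k$ and any integer $l\ge1$.

As $\alpha_1,\alpha_2,\alpha_3\to0$, we have $\bar z_0\to\Lambda v/(\Lambda-1)$ and $\bar z_1,\dots,\bar z_4\to v/(\Lambda-1)$. So (16) gives (A) for $k\le3$, and $\phi_{k+4}=\phi_k/\Lambda$ gives it for all $k$. In particular $\phi_0>0$, so $\bar z_0\ne0$.

For (B), consider $\bar X_{k+j}-\bar X_k$ with $1\le j\le7$.

* For $j=1$ it equals $h_k$.
* For $j=7$ it equals $-h_{k-1}$. This has the sign of $h_k$ only when $b_k<0$, that is, when $k\equiv2\pmod4$. In that case $|h_{k-1}|<|h_k|$.
* For $2\le j\le6$ it is a signed sum of at least two of $|h_0|,\dots,|h_3|$, each used at most once. It therefore equals $\pm|h_i|(1+\vartheta)$ with $\vartheta\ne0$ small. Equality with $\rho^{-l}h_k$ would put $1+\vartheta$ in one of the sets $|P_{i'}/P_i|\rho^{\mathbb Z}$, $0\le i,i'\le3$. This is impossible for small $\vartheta$, because these sets do not depend on the steplengths and do not accumulate at 1.

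All these differences are nonzero, so (B) is proved.

Let $\bar x_i=(\bar X_i,0)$. Take smooth cutoffs $\chi_0,\dots,\chi_7$ with values in $[0,1]$ and disjoint compact supports in a ball $\|x\|<R_0$, such that $\chi_i=1$ near $\bar x_i$. Define

$$F=\sum_i\chi_i\cdot\Big(G_i^Tz+\tfrac12(X-\bar X_i)^2\Big)+2\Big(1-\sum_i\chi_i\Big).$$

On the axis $z=0$, this function is positive except at the eight points $\bar x_i$.

*Step 2. An exact orbit.* Let $k_0$ be a large multiple of 8. Consider bounded sequences $w=(u_k,B_k)_{k\ge k_0}$ in $R\times R^2$, with the supremum norm. Let $W$ be the ball of radius $\varrho<1$ about $\bar w=(\|G_k\|^2,\bar B_k)_{k\ge k_0}$. The radius is small and independent of $k_0$; it is specified in Step 4. For $w\in W$, define

$$x_k=\Big(\bar X_k-\frac{u_k+G_k^TB_k}{P_k},\ -\sum_{j\ge k}\alpha_jB_j\Big),\qquad d_k=\frac{x_{k+1}-x_k}{\alpha_k}.$$

Let $U$ be the closure of the set of all these points $x_k$, and let $\operatorname{dist}(x)=\min_i\|x-\bar x_i\|$. For smooth $\varphi$, let $\|\varphi\|_U$ be the least $C$ such that

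$$\|\nabla^j\varphi(x)\|\le C\operatorname{dist}(x)^{3-j},\qquad x\in U,\ j=0,1,2 .$$

Call a smooth $f$ *admissible* if $\|f-F\|_U\le1$. For such $f$, let $g_k=\nabla f(x_k)$ and define $\beta_k$ by (2).

In this step, all $O$-terms are uniform in $k\ge k_0$, in $k_0$, in $w\in W$ and in admissible $f$. Their derivatives with respect to $w$ obey the same bounds. Since $\alpha_k\asymp1/|P_k|$, both $x_k-\bar x_k$ and its derivative in $w$ are $O(|P_k|^{-1})$. Hence

$$d_k=(P_k+O(1),B_k),\qquad g_k=\Big(-\frac{u_k+G_k^TB_k}{P_k},\,G_k\Big)+O(P_k^{-2}).$$

With $H_k=B_k+G_k-b_kB_{k-1}$, it follows that

$$D_k=u_k+O(|P_k|^{-1}),\qquad g_k^Td_{k-1}=\frac{\|G_k\|^2-u_k-G_k^TH_k}{b_k}+O(|P_k|^{-1}). \tag{17}$$

Since $u_k\ge4$, we obtain $\beta_k=\beta_k^0+O(|P_k|^{-1})$, where

$$\beta_k^0=\frac{G_k^TY_k}{u_{k-1}}-t\|Y_k\|^2\,\frac{\|G_k\|^2-u_k-G_k^TH_k}{b_ku_{k-1}^2}.$$

For $k>k_0$, write $d_k+g_k-\beta_kd_{k-1}=(\ell_k,\ell_k')\in R\times R^2$, and set

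$$\mathcal E_k(w)=\Big(-\frac{\ell_k}{P_{k-1}},\ \ell_k'-\frac{\ell_k}{P_{k-1}}B_{k-1}\Big).$$

The recursion (1)-(2) holds for all $k>k_0$ exactly when $\mathcal E(w)=0$. The estimates above give

$$\mathcal E=\mathcal E^0+O(P_{k_0}^{-1}),\qquad\mathcal E_k^0=(\beta_k^0-b_k,\ H_k),\qquad\mathcal E^0(\bar w)=0 .$$

The first two derivatives of $\mathcal E^0$ are bounded on $W$, uniformly in $k_0$. Denoting increments by dots, the linearization at $\bar w$ is

$$\dot H_k=\dot B_k-b_k\dot B_{k-1},\qquad\dot\beta_k^0=\frac{t\|Y_k\|^2}{b_k\|G_{k-1}\|^4}\big(\dot u_k-m_k\dot u_{k-1}+G_k^T\dot H_k\big).$$

It has a bounded right inverse $S$, with norm independent of $k_0$. Indeed, the first equation is solved by $\dot B_k=-P_k\sum_{j>k}\dot H_j/P_j$. The second is a scalar recursion with positive periodic coefficients $m_k$. It is solved forward from $\dot u_{k_0}=0$ if $m_1m_2m_3m_4<1$, and by the convergent backward series if $m_1m_2m_3m_4>1$. By (16), one of these cases holds.

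Consider the map $p\mapsto p-\mathcal E(\bar w+Sp)$. On a small fixed ball about 0 and for large $k_0$, its derivative has norm at most $1/2$, and it moves 0 by $O(P_{k_0}^{-1})$. The contraction principle gives a solution of $\mathcal E(w)=0$ with $\|w-\bar w\|=O(P_{k_0}^{-1})$. Since $\mathcal E$ is Lipschitz in $f$ with respect to $\|\cdot\|_U$, so is this solution.

*Step 3. The line search.* From now on, $o(1)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$ and in admissible $f$. By the form of $F$ and by (17), the exact orbit satisfies

$$f(x_k)=\phi_k+o(\alpha_k),\qquad g_k=(0,G_k)+o(1),\qquad D_k=\|G_k\|^2+o(1),\qquad g_{k+1}^Td_k=o(1).$$

For large $k_0$, it follows from this and (A) that $\alpha_k$ satisfies (11) and the strong Wolfe condition, and that $\|g_k\|\ge2$.

The earlier trial points of the backtracking are

$$x_k+\rho^{-l}\alpha_kd_k=(\bar X_k+\rho^{-l}h_k,0)+\rho^{-l}o(1),\qquad l\ge1 .$$

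Those in the ball $\|x\|\le R_0$ have bounded $l$. By (B), they lie within $o(1)$ of finitely many points at which $F>0$. Outside that ball, $F=2$. So there is $\mu\in(0,1)$, independent of $k_0$ and $f$, such that $F\ge\mu$ and $\operatorname{dist}\ge\mu$ at all earlier trial points. Since $f(x_k)=o(1)$, all these points are rejected provided that $f\ge\mu/2$ on them.

*Step 4. The starting point.* Let $\hat g=g_{k_0}$ and $q=d_{k_0}+\hat g$. Then $q=(P_{k_0},0,0)+O(1)$ and $\hat g^Tq=\|\hat g\|^2-D_{k_0}=o(1)$. For $\lambda>0$, put

$$d'=\lambda q/\|q\|^2,\qquad g'=-d',\qquad x'=x_{k_0}-d' .$$

If the previous gradient and direction are $g'$ and $d'$, then (1)-(2) produce $d_{k_0}$ exactly when

$$\lambda^2=\lambda\,\hat g^T(\hat g+d')-t\,(\hat g^Tq)\,\|\hat g+d'\|^2 .$$

This is a quadratic equation in $\lambda$, and its coefficients tend to those of $\lambda^2=5\lambda$. It therefore has a simple root $\lambda=5+o(1)$, which we choose. The resulting $x'=x'(f)$ and $g'=g'(f)\neq0$ depend continuously on $f$. Moreover $|\hat g^Td'|/\|d'\|^2=|\hat g^Tq|/\lambda=o(1)$, so this step also satisfies the strong Wolfe condition.

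We check that $x'\notin U$. Use the coordinates $P_{k_0}(x-\bar x_0)$, and let $\bar p=(-5-G_0^T\bar B_0,\bar z_0)$. The points of $U$ near $\bar x_0$ become $0$ or $\Lambda^{-2j}(\bar p+O(\varrho))$ with $j\ge0$. The point $x'$ becomes $\bar p-(5,0,0)+o(1)$. Since $\bar z_0\ne0$, the point $\bar p-(5,0,0)$ is not on the segment from 0 to $\bar p$. So $x'\notin U$ if $\varrho$ is small and $k_0$ is large. We now fix $\varrho$ and $k_0$.

*Step 5. Passing to a polynomial.* Let $\chi$ be a smooth cutoff equal to 1 near $x'(F)$. Take its support in a small ball that misses $U$ and lies in $\{\operatorname{dist}<\mu,\ \|x\|<R_0\}$. For $a\in R^3$ with $\|a\|\le1$, define

$$F_a=(1-\chi)F+\chi\cdot\big(1+(g'(F)+a)^T(x-x'(F))\big).$$

Then $F_a=F$ near $U$ and at all earlier trial points. At $x'(F)$, the function $F_a$ has value 1 and gradient $g'(F)+a$.

Let $\varepsilon>0$ be small. By the Weierstrass theorem in $C^3$ and a finite Hermite correction, there are polynomials $\tilde f_a$, affine in $a$, with two properties. They lie within $\varepsilon$ of $F_a$ in $C^3(\|x\|\le R_0+2)$, and they agree with $F_a$ to second order at each $\bar x_i$. Put

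$$f_a=\tilde f_a+\Big(\frac{\|x\|}{R_0+1}\Big)^{2N}\prod_{i=0}^7\|x-\bar x_i\|^4 .$$

For large $N$, every $f_a$ is coercive, is at least 1 on $\|x\|\ge R_0$, and lies within $2\varepsilon$ of $F_a$ in $C^3(\|x\|\le R_0)$. Taylor's theorem at the points $\bar x_i$ gives $\|f_a-F\|_U=O(\varepsilon)$. Thus, for small $\varepsilon$, each $f_a$ is admissible and is at least $\mu/2$ at all earlier trial points.

The map $\Psi(a)=\nabla f_a(x'(f_a))-g'(f_a)$ is continuous, and $\Psi(a)\to a$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem applied to $a\mapsto a-\Psi(a)$ gives an $a$ with $\Psi(a)=0$.

Take $f=f_a$ and start at $x'(f)$. The first direction is $-g'=d'$. The unit step is accepted, because $f(x')$ is close to 1 while $f(x_{k_0})$ and $\|d'\|^2$ are close to 0. By Step 4, the method arrives at $x_{k_0}$ and computes $d_{k_0}$. By Steps 2 and 3, it then follows the exact orbit forever, with $\|g_k\|\ge2$. ∎
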